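\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\jj}{\mathrm j}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{im}

\title{Interconnected Observers: Sharp Asymptotics for the Optimal Noise Gain and the Size of the Connectivity Graph}
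\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the question of how much noise a network can reject without losing speed, we study the interconnected observers of Li and Sanfelice. They proved that, under a matrix inequality, all but one of $N$ agents can have a smaller $H_\infty$ gain than a Luenberger observer meeting the same rate specification. That inequality can hold only for Hurwitz plants. We remove it and find the asymptotically best gain over all graphs. Consider a linear time-invariant plant for which a rate $\sigma$ can be assigned, and let $\gamma(N,d)$ be the optimal worst-agent gain with at most $dN$ edges. If the plant is not Hurwitz, then $\sqrt d\,\gamma(N,d)\to\gamma_*$ as $d\to\infty$, uniformly in $N\ge d$, where $\gamma_*$ is explicit and independent of $\sigma$. If the plant is Hurwitz but slower than $\sigma$, then $\gamma(N,d)$ equals $\exp(-EN/\lceil N/d\rceil)$ up to powers of $d$, where $E$ is the value of a finite-dimensional convex problem. These results give, for large networks and small noise levels, the least number of links to leading order. They also show that the improvement does not saturate as agents are added. As in the earlier work, the rate is a constraint on eigenvalues; the size of the observer gains and the overshoot are unrestricted.
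\end{abstract}

\section{Introduction}

The plants in this paper are linear, time-invariant, and measured by $N$ agents:
\begin{equation}\label{eq:plant}
\dot x=Ax,\qquad y_i=Cx+m_i(t),\qquad i=1,\dots,N,
\end{equation}
where $x\in\mathbb R^n$, $y_i\in\mathbb R^p$, and $m_i$ is noise. An agent working alone can run a Luenberger observer with gain $K_L$. Its transfer function from noise to estimation error is
\[
T_L(s)=(sI-A+K_LC)^{-1}K_L,\qquad \gamma_L:=\|T_L\|_\infty .
\]
The observer meets the rate specification $\sigma\geq0$ if the eigenvalues of $A-K_LC$ lie in
\[
\cD:=\{s\in\mathbb C:\re s<-\sigma\}.
\]
A larger $\sigma$ typically forces a larger $\gamma_L$ \cite{Luenberger}.

To ease this conflict, Li and Sanfelice \cite{LS} let the agents exchange innovations over a graph and average their neighbors' states. Their guarantee \cite[Section 3.6]{LS} is the following. If a certain linear matrix inequality (LMI) in $A,C,K_L$ is feasible, then for each $N>1$ some graph and gains meet the rate specification with all local $H_\infty$ gains at most $\gamma_L$, and at least $N-1$ of them below $\gamma_L$. The size of the improvement, and the number of links it costs, are examined there only numerically. This paper determines both asymptotically.

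\subsection{Related work}

Distributed observers for jointly observable plants are constructed in \cite{MS,WM}, with an assignable rate in \cite{WM}. The number of links needed for decentralized observability is treated in \cite{APJP}. Sufficient LMI conditions for global and local $H_\infty$ performance of consensus filters appear in \cite{U,ZU}. For a single sensor, noise sensitivity has been reduced by filtering the output injection \cite{AJZ} and by switching within a bank of observers \cite{Petri}. For the observers of \cite{LS}, we know of no later result that gives the optimal gain or a lower bound valid for all graphs.

Several of our tools are classical. The parametrization of unbiased estimators is due to Goodwin and Middleton \cite{GM}. Observers with dynamic gains are designed in \cite{Marquez}, and interpolation constraints in filtering are developed in \cite{SBG}. Our constant $\gamma_*$ is the optimal level of $H_\infty$ filtering \cite{NK} without process noise; we obtain the form we need by a duality argument in the style of \cite{BV}. Bounding a rational function by a Blaschke product with the same poles is the Bernstein--Walsh argument \cite{Walsh}. Finally, our use of a triangular submatrix parallels the acyclic-subgraph bound of index coding \cite{BBJK}, and we find that submatrix by the greedy proof of Tur\'an's theorem \cite{AS}.

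\subsection{Contributions}

Suppose that some Luenberger observer meets the rate $\sigma$ and that $A$ itself does not. Let $\gamma(N,d)$, $1\le d\le N$, be the infimum of the largest local gain over all designs with $N$ agents, rate $\sigma$, and at most $dN$ edges. Theorem~\ref{thm:main} and its corollaries establish the following.
\begin{enumerate}
\item[1)] The LMI is not needed, and all $N$ agents can improve: $\gamma(N,d)\le\gamma_L/\sqrt d$. This first step is elementary and serves as a baseline.
\item[2)] If $A$ is not Hurwitz, a case that the LMI excludes (Remark~\ref{rem:LMI}), then $\gamma(N,d)\sim\gamma_*/\sqrt d$ as $d\to\infty$. The constant does not depend on $\sigma$, whereas $\gamma_L$ may grow without bound with $\sigma$.
\item[3)] If $A$ is Hurwitz and has an eigenvalue with real part above $-\sigma$, then
\[
\ln\gamma(N,d)=-E\,N/\lceil N/d\rceil+O(\ln d)\qquad(d\ge2),
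\]
with $E$ given by \eqref{eq:E}. Disjoint cliques attain this exponent and no digraph does better. If the slow eigenvalues are semisimple and either $d\mid N$ or $N\ge d^2$, then $\gamma(N,d)$ has the exact order $d^{-1/2}e^{-Ed}$.
\item[4)] In a large network, the least number of links per agent that brings all local gains down to $\gamma$ is asymptotic, as $\gamma\to0$, to $(\gamma_*/\gamma)^2$ in case 2) and to $E^{-1}\ln(1/\gamma)$ in case 3).
\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:ex} shows the mechanism on a scalar plant. Section~\ref{sec:main} contains the lower bounds, the designs, and the main theorem. Section~\ref{sec:disc} treats the number of links, the global gain, and the limits of the results. The longer proofs are in the appendices.

\section{Motivational Example}\label{sec:ex}

Take the running example of \cite{LS}: $\dot x=ax$ with $a=-0.5$, $C=1$, and rate $2.5$. A Luenberger observer with its pole at $-2.5$ has $\gamma_L=0.8$.

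Let two agents exchange data in both directions, with errors $e_1,e_2$. Put $\xi=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$, and define $\mu_1,\mu_2$ from $m_1,m_2$ in the same way. Both agents report an estimate with error $\xi/\sqrt2$, so the disagreement $w$ is free to serve as the state of a filter. The four observer gains can be chosen so that
\[
\dot\xi=a\xi-\tfrac43(\mu_1-\xi)-\varepsilon(\mu_2-w),\qquad
\dot w=aw+\tfrac{100}{9\varepsilon}(\mu_1-\xi)+\tfrac{16}3(\mu_2-w).
\]
Both eigenvalues equal $-2.5$. The transfer function from $\mu_2$ to $\xi$ is $O(\varepsilon)$, and the one from $\mu_1$ to $\xi$ is
\[
\frac{2}{s+2.5}\cdot\frac23\cdot\frac{2.5-s}{2.5+s}.
\]
This is $T_L$ times an all-pass factor of modulus $2/3$. Each further agent can supply one more such factor (Example~\ref{ex:scalar}).

The computations in \cite[Table 3 and Section 4.1]{LS} suggested that the global gain levels off near $0.3$. Table~\ref{tab} shows that the optimal value keeps decreasing.

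\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
$N$&1&2&3&4&5&6&7\\\hline
reported in \cite{LS}&0.80&0.54&0.40&0.34&0.33&0.32&0.31\\\hline
upper bound on the infimum&0.800&0.534&0.356&0.238&0.159&0.106&0.071\\\hline
lower bound on the infimum&0.666&0.444&0.296&0.197&0.131&0.087&0.058\\\hline
\end{tabular}
\caption{Global $H_\infty$ gain for the scalar plant on the all-to-all graph.}\label{tab}
\end{table}

\section{Optimal Interconnected Observers}\label{sec:main}

\subsection{Notation and basic definitions}

We write $|\cdot|$ for the Euclidean norm and its induced norm, $1_N$ for the vector of ones, and $\|F\|_\infty=\sup_\omega|F(\jj\omega)|$. The set $\cR$ consists of the real proper rational matrices with all poles in $\cD$. The McMillan degree is $\deg F$; it is subadditive under sums and products.

\begin{assumption}\label{as}
There is $K_L$ with $\eig(A-K_LC)\subset\cD$, and $\Lambda:=\eig(A)\setminus\cD$ is nonempty.
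\end{assumption}

This assumption is in force throughout. Without its first part no design meets the rate, and without its second part the zero gain does. It implies that $Cv\ne0$ for every eigenvector $v$ with eigenvalue in $\Lambda$. We fix $K_L$. The letters $c,c_0,c_1,c_2$ denote positive constants that depend only on $A,C,\sigma$ and this choice, and $c$ may change from line to line.

Let $\nu\geq1$ be the rank of the observability matrix of $(A,C)$. For $\lambda\in\Lambda$ let $q_\lambda=\dim\ker(\lambda I-A)$. Let $r$ be the size of the largest Jordan block of $A$ with eigenvalue in $\Lambda$.

Let $\mathcal X_+\subset\mathbb C^n$ be the sum of the generalized eigenspaces of $A$ for eigenvalues with positive real part. Define $\gamma_*$ as the least nonnegative number such that
\begin{equation}\label{eq:gstar}
\begin{aligned}
\int_{-\infty}^0|e^{At}v|^2dt&\le\gamma_*^2\int_{-\infty}^0|Ce^{At}v|^2dt&&\text{for all }v\in\mathcal X_+,\\
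|v|&\le\gamma_*|Cv|&&\text{whenever }Av=\jj\omega v,\ \omega\in\mathbb R.
\end{aligned}
\end{equation}
It is finite because $(A,C)$ is detectable. It is positive exactly when $A$ is not Hurwitz.

We call $A$ \emph{slow Hurwitz} if it is Hurwitz and $\Lambda_0:=\{\lambda\in\Lambda:\re\lambda>-\sigma\}$ is nonempty. In that case, for $\lambda\in\Lambda_0$ and $z$ in the closure $\overline{\cD}$, define
\begin{equation}\label{eq:E}
g_\lambda(z):=\frac1{q_\lambda}\ln\left|\frac{\lambda+\bar z}{\lambda-z}\right|,\qquad
E:=\nu\,\min_{\theta}\ \max_{z\in\overline{\cD}}\ \sum_{\lambda\in\Lambda_0}\theta_\lambda g_\lambda(z),
\end{equation}
where $\theta$ ranges over the probability vectors on $\Lambda_0$. Each $g_\lambda$ is positive and continuous on $\overline{\cD}$ and tends to zero at infinity. Hence $0<E<\infty$.

\subsection{Preliminaries on graph theory}

Every digraph has node set $\{1,\dots,N\}$ and a self-loop at each node. The set of agents that transmit to $i$ is $\cI(i)\ni i$, and $d_i$ is its cardinality. The number of edges is $\sum_id_i$, which is the quantity $\tr(D)$ minimized in \cite{LS}. The averaging matrix $W$ has entries $W_{ij}=1/d_i$ for $j\in\cI(i)$ and $W_{ij}=0$ otherwise. For integers $1\le d\le N$ put
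\[
\bar d:=N/\lceil N/d\rceil .
\]
Then $d/2<\bar d\le d$. Also, $\bar d>d-1$ if $d\mid N$ or $N\ge d^2$.

\begin{lemma}\label{lem:greedy}
For a digraph with at most $dN$ edges, there are a partition $\cV_1,\dots,\cV_k$ of the nodes and nodes $i_l\in\cV_l$ such that $\cV_l\subset\cI(i_l)\subset\cV_1\cup\dots\cup\cV_l$. Moreover, $\beta_l:=\operatorname{card}(\cV_l)$ and $\delta_l:=d_{i_l}$ satisfy
\begin{equation}\label{eq:greedy}
1\le\beta_l\le\delta_l,\qquad\sum_l\beta_l=N,\qquad\sum_l\beta_l\delta_l\le dN,\qquad N/k\le\bar d .
\end{equation}
\end{lemma}
\begin{proof}
At step $l$, let $i_l$ have the least in-degree among the unassigned nodes, and let $\cV_l$ consist of the unassigned members of $\cI(i_l)$. Then $\delta_l\le d_j$ for $j\in\cV_l$, so $\sum_l\beta_l\delta_l\le\sum_jd_j\le dN$. By the Cauchy--Schwarz inequality, $N^2\le k\sum_l\beta_l^2\le kdN$. Hence $k\ge\lceil N/d\rceil$.
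\end{proof}

\subsection{Observer structure and basic properties}

In the interconnected observer of \cite{LS}, agent $i$ runs
\begin{equation}\label{eq:obs}
\dot{\hat x}_i=A\hat x_i-\sum_{j\in\cI(i)}K_{ij}(C\hat x_j-y_j),\qquad
\bar x_i=\frac1{d_i}\sum_{j\in\cI(i)}\hat x_j .
\end{equation}
Let $\cB$ be the block matrix $(K_{ij})$, with $K_{ij}=0$ for $j\notin\cI(i)$. The stacked errors $e_i=\hat x_i-x$ and $\bar e_i=\bar x_i-x$ obey
\begin{equation}\label{eq:err}
\dot e=\cA e+\cB m,\qquad\bar e=(W\otimes I_n)e,\qquad\cA:=I_N\otimes A-\cB(I_N\otimes C).
\end{equation}
A design, that is, a digraph together with gains, is \emph{admissible} if $\eig(\cA)\subset\cD$. Let $T$ be the transfer function from $m$ to $\bar e$, and let $T_i$ be its $i$-th block row. The local gains are $\gamma_i=\|T_i\|_\infty$ and the global gain is $\|T\|_\infty$. We study
\[
\gamma(N,d):=\inf\Big\{\max_i\gamma_i:\ \text{admissible designs with $N$ agents and at most $dN$ edges}\Big\}.
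\]

\begin{proposition}\label{prop:basic}
For every digraph the following hold.
\begin{enumerate}
\item[a)] For every admissible gain, every $\chi\in\mathbb C^N$, and every $v$ with $Av=\lambda v$, $\lambda\in\Lambda$,
\begin{equation}\label{eq:interp}
T(\lambda)(\chi\otimes Cv)=(W\chi)\otimes v .
\end{equation}
\item[b)] Every admissible gain has $\gamma_i\ge\gamma_*/\sqrt{d_i}$ for all $i$, and $\|T\|_\infty\ge\gamma_*$.
\item[c)] The gain $\cB=I_N\otimes K_L$ is admissible and has $\gamma_i=\gamma_L/\sqrt{d_i}$ for all $i$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item a) follows from $\cB(\chi\otimes Cv)=(\lambda I-\cA)(\chi\otimes v)$.

For b), let $\chi$ be the indicator vector of $\cI(i)$, so that $(W\chi)_i=1$ and $|\chi|^2=d_i$. For an imaginary eigenvalue, \eqref{eq:interp} gives $|v|\le\gamma_i\sqrt{d_i}\,|Cv|$. For $v\in\mathcal X_+$, the functions $e=\chi\otimes e^{At}v$ and $m=\chi\otimes Ce^{At}v$ solve \eqref{eq:err} and decay exponentially as $t\to-\infty$. Thus $\bar e_i=e^{At}v$ is the response to $m$ from rest at $-\infty$. By causality,
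\[
\int_{-\infty}^0|e^{At}v|^2dt\le\gamma_i^2d_i\int_{-\infty}^0|Ce^{At}v|^2dt .
\]
Hence $\gamma_i\sqrt{d_i}\ge\gamma_*$. The same argument with $\chi=1_N$ gives $\|T\|_\infty\ge\gamma_*$.

For c), $\cA=I_N\otimes(A-K_LC)$ and $T=W\otimes T_L$, and row $i$ of $W$ has norm $1/\sqrt{d_i}$.
\end{proof}

\subsection{A lower bound for Hurwitz plants}

For Hurwitz plants $\gamma_*=0$, and a different obstruction takes over. The network has only $\nu N$ observable poles. A sparse graph must share them among at least $\lceil N/d\rceil$ linearly independent averages.

\begin{proposition}\label{prop:lower}
Let $A$ be slow Hurwitz. For an admissible design with at most $dN$ edges, put $\gamma=\max_i\gamma_i$ and take the data of Lemma~\ref{lem:greedy}. Then
\begin{equation}\label{eq:star}
\ln(|C|\gamma)\ge-\frac1k\sum_{l=1}^k\Big(E\beta_l+\ln\frac{\delta_l}{\sqrt{\beta_l}}\Big).
\end{equation}
Consequently, $\gamma\ge c_1\max\{d^{-2}e^{-E\bar d},\ d^{-1/2}e^{-Ed}\}$.
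\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Design via dynamic filters}

The transfer function from noise to the innovation of the Luenberger observer is
\[
M:=I_p-CT_L\in\cR,\qquad\text{with}\qquad M^{-1}=I_p+C(sI-A)^{-1}K_L .
\]
Filtering this innovation by $Q$ and adding the result to the estimate gives the noise transfer function $T_L+QM$ \cite{GM}. The next result shows that \eqref{eq:obs}, although it has only static gains and copies of the plant, can imitate any such estimator at a cost of one agent per $\nu$ filter states, plus a bounded number of agents.

\begin{proposition}\label{prop:real}
Let $Q\in\cR$ be strictly proper and of size $n\times p$, and let $F=T_L+QM$. Suppose that
\[
\deg Q\le\nu(N-1)-n(\nu-1).
\]
Then, for every $\varepsilon>0$, the all-to-all digraph on $N$ agents has an admissible gain with $\sqrt N\gamma_i=\|T\|_\infty\le\|F\|_\infty+\varepsilon$ for all $i$.
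\end{proposition}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

It remains to choose $Q$.

\begin{proposition}\label{prop:unst}
For every $\varepsilon>0$ there is a strictly proper $Q\in\cR$ with $\|T_L+QM\|_\infty\le\gamma_*+\varepsilon$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:unst}.
\end{proof}

\begin{proposition}\label{prop:stab}
Let $A$ be slow Hurwitz. There is a constant $c$ such that, for every integer $k\ge1$, some strictly proper $Q\in\cR$ satisfies $\deg Q\le k$ and
\[
\|T_L+QM\|_\infty\le c\,k^{r-1}e^{-Ek/\nu}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{The optimal local $H_\infty$ gain}

\begin{theorem}\label{thm:main}
Let the plant \eqref{eq:plant} and the rate $\sigma\ge0$ satisfy Assumption~\ref{as}.
\begin{enumerate}
\item[1)] For all integers $N\ge d\ge1$,
\[
\gamma_*/\sqrt d\le\gamma(N,d)\le\gamma_L/\sqrt d .
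\]
In particular, for every $N>1$ some admissible design has all $N$ local gains strictly below $\gamma_L$.
\item[2)] If $A$ is not Hurwitz, then $\gamma_*>0$ and
\[
\lim_{d\to\infty}\ \sup_{N\ge d}\ \big|\sqrt d\,\gamma(N,d)-\gamma_*\big|=0 .
\]
\item[3)] If $A$ is slow Hurwitz, there are $c_1,c_2>0$ such that, for all integers $N\ge d\ge1$,
\[
c_1\max\{d^{-2}e^{-E\bar d},\ d^{-1/2}e^{-Ed}\}\le\gamma(N,d)\le c_2\,d^{\,r-3/2}e^{-E\bar d}.
\]
In particular, if $r=1$ and either $d\mid N$ or $N\ge d^2$, then $\gamma(N,d)$ lies between two constant multiples of $d^{-1/2}e^{-Ed}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) With at most $dN$ edges, some agent has $d_i\le d$. The lower bound therefore follows from Proposition~\ref{prop:basic}b). For the upper bound, apply Proposition~\ref{prop:basic}c) with $\cI(i)=\{i,\dots,i+d-1\}$ modulo $N$.

2) Fix $\varepsilon>0$. By Propositions~\ref{prop:real} and~\ref{prop:unst}, there is $\ell$ such that every all-to-all network with $N'\ge\ell$ agents has an admissible gain with local gains at most $(\gamma_*+\varepsilon)/\sqrt{N'}$.

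Let $N\ge d>2\ell$. Split the agents into groups of sizes $N_h\in[\ell,2\ell)$. Use these gains inside each group, and set $K_{ij}=0$ between groups. Then $\cA$ is block diagonal and the design is admissible. Let $\cI(i)$ be a union of groups that contains $i$ and is maximal subject to $d_i\le d$. Then $d_i>d-2\ell$.

The error $\bar e_i$ is the sum of the average errors of these groups with weights $N_h/d_i$. Different groups are driven by different components of $m$, so
\begin{equation}\label{eq:groups}
\gamma_i^2\le\sum_{h\text{ in }\cI(i)}\frac{N_h^2}{d_i^2}\cdot\frac{(\gamma_*+\varepsilon)^2}{N_h}=\frac{(\gamma_*+\varepsilon)^2}{d_i}.
\end{equation}
Thus $\gamma_*\le\sqrt d\,\gamma(N,d)\le(\gamma_*+\varepsilon)\sqrt{d/(d-2\ell)}$ for all $N\ge d$, which proves the claim.

3) The lower bound is Proposition~\ref{prop:lower}. For the upper bound, consider first an all-to-all network with $\ell$ agents. Propositions~\ref{prop:real} and~\ref{prop:stab}, with $k=\nu(\ell-1)-n(\nu-1)$, give an admissible gain with
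\begin{equation}\label{eq:clique}
\gamma_i\le c\,\ell^{\,r-3/2}e^{-E\ell}.
\end{equation}
The finitely many $\ell$ for which $k<1$ are covered by Proposition~\ref{prop:basic}c) after increasing $c$. Now split the $N$ agents into $\lceil N/d\rceil$ disjoint cliques of sizes $\lfloor\bar d\rfloor$ or $\lceil\bar d\rceil$. Each size $\ell$ satisfies $d/4\le\ell\le d$ and $\ell>\bar d-1$. So there are at most $dN$ edges, and \eqref{eq:clique} gives the bound.
\end{proof}

\begin{remark}\label{rem:LMI}
The hypothesis in \cite[Section 3.6]{LS} is that, for some $P=P^\top>0$ and $\tilde\alpha\in\mathbb R$,
\[
\begin{bmatrix}(A-K_LC)^\top P+P(A-K_LC)&PK_LC&-\tilde\alpha I\\C^\top K_L^\top P&-I&(1+\tilde\alpha)I\\-\tilde\alpha I&(1+\tilde\alpha)I&-I\end{bmatrix}<0 .
\]
Multiplying by $[I\ I\ I]$ on the left and by its transpose on the right gives $A^\top P+PA<0$. The hypothesis therefore forces $A$ to be Hurwitz. In particular, it cannot hold for the harmonic oscillator, although it is reported feasible for that plant in \cite{LS}.
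\end{remark}

\begin{example}[scalar plant]\label{ex:scalar}
Let $A=a\in(-\sigma,0)$ and $C=1$. The maximum in \eqref{eq:E} is attained at $z=-\sigma$, so $e^{-E}=(\sigma+a)/(\sigma-a)$. On the all-to-all digraph, \eqref{eq:star} applies with $k=1$ and $\beta_1=\delta_1=N$. It gives $\|T\|_\infty=\sqrt N\gamma_i\ge e^{-EN}$.

Conversely, take $\alpha>\sigma$, $K_L=\alpha+a$, $b(s)=(\alpha-s)/(\alpha+s)$, and
\[
Q(s)=\frac{\alpha+a}{s-a}\Big[\big(b(s)/b(a)\big)^{N-1}-1\Big].
\]
Then $Q\in\cR$ is strictly proper, $\deg Q\le N-1$, and $T_L+QM=T_L\,(b/b(a))^{N-1}$. Apply Proposition~\ref{prop:real} and let $\alpha\downarrow\sigma$. The infimum of the global gain is then at most $(1+a/\sigma)e^{-E(N-1)}$. For $a=-0.5$ and $\sigma=2.5$ it lies between $(2/3)^N$ and $1.2\,(2/3)^N$. These are the bounds in Table~\ref{tab}.
\end{example}

\begin{example}[second order plants]
For the double integrator with position output, $\gamma_*=1$. With $K_L=[k_1\ k_2]^\top$, the second entry of $T_L$ is $k_2s/(s^2+k_1s+k_2)$, whose peak is $k_2/k_1$. If the poles are $z_1,z_2\in\cD$ and $\sigma>0$, then $k_1/k_2=-1/z_1-1/z_2<2/\sigma$. Hence $\gamma_L>\sigma/2$, and averaging $d$ copies of a Luenberger observer gives a gain above $\sigma/(2\sqrt d)$. In contrast, $\gamma(N,d)\sim1/\sqrt d$ for every fixed $\sigma$.

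For the oscillator $A=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $C=[1\ 0]$, we have $\gamma_*=\sqrt2$. By Proposition~\ref{prop:basic}b), the global gain $1.4142$ and the local gain $1$ computed in \cite{LS} for two agents are optimal to the precision reported.
\end{example}

\section{Discussion}\label{sec:disc}

\subsection{Optimizing the number of links}

Given $\gamma>0$, consider the least number of edges of an admissible design with $N$ agents and all local gains at most $\gamma$. Let $\varrho(\gamma)$ be the upper limit, or the lower limit, of this number divided by $N$ as $N\to\infty$.

\begin{corollary}
Under Assumption~\ref{as}, as $\gamma\to0$,
\[
\varrho(\gamma)=\begin{cases}
(1+o(1))\,(\gamma_*/\gamma)^2&\text{if $A$ is not Hurwitz},\\
E^{-1}\ln(1/\gamma)+O(\ln\ln(1/\gamma))&\text{if $A$ is slow Hurwitz}.
\end{cases}
\]
In the second case, if $r=1$, then $\varrho(\gamma)=E^{-1}\big[\ln(1/\gamma)-\tfrac12\ln\ln(1/\gamma)\big]+O(1)$. The same formulas hold if the digraph must be strongly connected.
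\end{corollary}
\begin{proof}
If $\gamma(N,d)<\gamma$, then $dN$ edges suffice. If $\gamma(N,d)>\gamma$, they do not. Apply Theorem~\ref{thm:main} with $N\ge d^2$ and solve for $d$.

For strong connectivity, arrange the groups or cliques from the proof of the theorem in a cycle. Let one agent of each also receive from all agents of the next, with zero gains on the new edges. This adds at most $N$ edges. In the first case \eqref{eq:groups} still holds. In the second, the modified estimate is a convex combination of two clique estimates, so it obeys the same bound.
\end{proof}

\subsection{The global gain}

Define $\gamma_g(N,d)$ as $\gamma(N,d)$, but with $\|T\|_\infty$ in place of $\max_i\gamma_i$.

\begin{corollary}
Let Assumption~\ref{as} hold. If $A$ is not Hurwitz, then $\gamma_g(N,d)\to\gamma_*$ as $d\to\infty$, uniformly in $N\ge d$. If $A$ is slow Hurwitz, then $\ln\gamma_g(N,d)=-E\bar d+O(\ln d)$ for $N\ge d\ge2$.
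\end{corollary}
\begin{proof}
The lower bounds follow from Propositions~\ref{prop:basic}b) and~\ref{prop:lower}, since $\|T\|_\infty\ge\max_i\gamma_i$. For the upper bounds, use $\lceil N/d\rceil$ disjoint cliques as above. Then $T$ is block diagonal, and each block is bounded by Proposition~\ref{prop:real} together with Proposition~\ref{prop:unst} or~\ref{prop:stab}.
\end{proof}

\subsection{Scope of the results}

The factor $d^{-1/2}$ comes from averaging separate noise channels. The rest of the improvement does not: if all agents see the same noise $m_0$, the design of Proposition~\ref{prop:real} gives exactly $\bar e_i=Fm_0$.

Admissibility constrains only the eigenvalues of $\cA$, as in the theorem of \cite{LS} that we extend. Our designs use large gains. They protect the outputs $\bar x_i$ and not the internal states $\hat x_i$, and we do not bound their overshoot. The lower bounds remain valid if such requirements are added.

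\section{Conclusion}

For the observers \eqref{eq:obs}, the best local noise gain under a rate constraint follows one of two laws in the number $d$ of links per agent. For plants that are not Hurwitz it is asymptotic to $\gamma_*/\sqrt d$, whatever the assignable rate. For slow Hurwitz plants it decays exponentially, with the exponent \eqref{eq:E}. We have not determined the speed of convergence in the first law. In the second, the exact power of $d$ remains open outside the case stated in Theorem~\ref{thm:main}.

\appendix

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $\Xi\in\mathbb R^{N\times k}$ have as its $l$-th column the indicator vector of $\cV_l$ divided by $\sqrt{\beta_l}$. Its columns are orthonormal. Let $W'$ consist of rows $i_1,\dots,i_k$ of $W$. By Lemma~\ref{lem:greedy}, $W'\Xi$ is lower triangular with diagonal entries $\sqrt{\beta_l}/\delta_l$.

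Fix $\lambda\in\Lambda_0$ and write $q=q_\lambda$. Since $C$ is injective on $\ker(\lambda I-A)$, this space has a basis matrix $V$ for which $P:=CV$ has orthonormal columns. Let $\Phi(s)$ be the $kq\times kq$ matrix whose $l$-th block row is
\[
P^*C\,T_{i_l}(s)\,(\Xi\otimes P).
\]
By \eqref{eq:interp}, $\Phi(\lambda)=(W'\Xi)\otimes I_q$. On the imaginary axis every row of $\Phi$ has norm at most $|C|\gamma$. Hadamard's inequality then gives $|\det\Phi(\jj\omega)|\le(|C|\gamma)^{kq}$.

The unobservable subspace of $(I_N\otimes A,I_N\otimes C)$ has codimension $\nu N$. It is $\cA$-invariant, because $\cA$ agrees with $I_N\otimes A$ on it. The output of $\Phi$ depends on $e$ only through $(I_N\otimes C)e$. Passing to the quotient, we obtain a realization $\Phi=C_o(sI-A_o)^{-1}B_o$ of order $\nu N$ whose eigenvalues $z_1,\dots,z_{\nu N}$ lie in $\cD$. By the Schur complement formula,
\[
\det\Phi(s)\prod_h(s-z_h)=\det\begin{bmatrix}sI-A_o&B_o\\-C_o&0\end{bmatrix}
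\]
is a polynomial. Therefore
\[
\psi(s):=\det\Phi(s)\prod_{h=1}^{\nu N}\frac{s-z_h}{s+\bar z_h}
\]
is proper, has no poles in the closed left half-plane, and has the same modulus as $\det\Phi$ on the imaginary axis. The maximum principle gives $|\psi(\lambda)|\le(|C|\gamma)^{kq}$. Taking logarithms and dividing by $q$,
\[
\sum_{l=1}^k\ln\frac{\sqrt{\beta_l}}{\delta_l}-\sum_{h=1}^{\nu N}g_\lambda(z_h)\le k\ln(|C|\gamma).
\]
The points $z_h$ do not depend on $\lambda$. Average over $\lambda$ with a minimizing $\theta$ from \eqref{eq:E}. The second sum becomes at most $EN=E\sum_l\beta_l$, which proves \eqref{eq:star}.

By \eqref{eq:greedy}, $\frac1k\sum_l\beta_l\le\bar d$. By concavity of the logarithm,
\[
\frac1k\sum_l\ln\frac{\delta_l}{\sqrt{\beta_l}}\le\ln\Big(\frac1k\sum_l\beta_l\delta_l\Big)\le\ln\frac{dN}k\le2\ln d .
\]
Hence $|C|\gamma\ge d^{-2}e^{-E\bar d}$.

For the other bound, let $1\le\beta\le\delta$, and set $x=\beta/d$, $y=\delta/d$, and $u=xy-2x+1$. Then $u\ge(1-x)^2$, so
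\[
xy=u+2x-1\le(1+\sqrt u)^2\le2(1+du).
\]
Also $1/x\le4(1+du)$. This is clear if $x\ge1/2$, and otherwise $u>1/4$ and $1/x\le d$. Therefore
\[
\ln\frac\delta{\sqrt\beta}=\tfrac12\ln d+\ln(xy)-\tfrac32\ln x\le\tfrac12\ln d+\ln16+\tfrac52\ln(1+du)\le\tfrac12\ln d+c+Edu .
\]
Since $du=\beta\delta/d-2\beta+d$, this reads
\[
E\beta+\ln\frac\delta{\sqrt\beta}\le Ed+\tfrac12\ln d+c+E\Big(\frac{\beta\delta}d-\beta\Big).
\]
Apply it to each pair $(\beta_l,\delta_l)$. By \eqref{eq:greedy}, the last terms have a nonpositive sum. Thus \eqref{eq:star} gives $|C|\gamma\ge e^{-c}d^{-1/2}e^{-Ed}$. \qed

\section{Proof of Proposition~\ref{prop:real}}\label{app:real}

If $N=1$, then $Q=0$ and $K_L$ is the required gain. Assume $N\ge2$.

\emph{Step 1: an observer with a dynamic gain.} Let $(A_Q,B_Q,C_Q)$ be a minimal realization of $Q$. The system
\[
\dot\xi_L=A\xi_L+K_L\eta,\qquad\dot\phi=A_Q\phi+B_Q\eta,\qquad\eta=\mu_1-C\xi_L,\qquad\xi=\xi_L+C_Q\phi
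\]
has all eigenvalues in $\cD$, and its transfer function from $\mu_1$ to $\xi$ is $F$. Since $\eta=\mu_1-C\xi+CC_Q\phi$, in the coordinates $(\xi,\phi)$ it reads
\begin{equation}\label{eq:dyn}
\dot\xi=A\xi+C_c\phi+K_c(\mu_1-C\xi),\qquad\dot\phi=A_c\phi+B_c(\mu_1-C\xi),
\end{equation}
where $K_c=K_L+C_QB_Q$, $C_c=C_QA_Q-AC_Q+K_cCC_Q$, $A_c=A_Q+B_QCC_Q$, and $B_c=B_Q$.

The states with $\xi=0$ and $\phi$ unobservable for $(A_c,C_c)$ form an invariant subspace of \eqref{eq:dyn}. Passing to the quotient preserves the form \eqref{eq:dyn}, the transfer function, and the inclusion of the spectrum in $\cD$. We may thus assume that $(A_c,C_c)$ is observable and has order at most $\deg Q$. If this order is zero, the gain $\cB=I_N\otimes K_c$ proves the claim, so assume that it is positive.

\emph{Step 2: embedding in $N-1$ copies of the plant.} Put $\bA=I_{N-1}\otimes A$ and $\bC=I_{N-1}\otimes C$. We claim that there are real matrices $L,R$ and an injective $V$ such that
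\begin{equation}\label{eq:embed}
(\bA-L\bC)V=VA_c,\qquad R\bC V=C_c,
\end{equation}
and such that the map induced by $\bA-L\bC$ on the quotient by $\im V$ has its eigenvalues in $\cD$.

Let $k_1,\dots,k_\rho$ be the observability indices of $(A_c,C_c)$, where $\rho=\operatorname{rank}C_c\le n$. Then
\[
\sum_l\lceil k_l/\nu\rceil\le\big(\deg Q+n(\nu-1)\big)/\nu\le N-1 .
\]
So we can split the $N-1$ copies into $\rho$ groups, with the observable part of group $l$ of dimension at least $k_l$.

In group $l$, choose by pole placement an output injection that puts all eigenvalues in $\cD$ and makes $k_l$ of them real, distinct, and different from the eigenvalues of $A$. The corresponding $k_l$ eigenvectors have nonzero outputs, since otherwise their eigenvalues would belong to $A$. Choose a real linear functional of the group's output that vanishes on none of them. Assembling the groups gives block diagonal matrices $L_0,V_0,R_0$, with $V_0$ injective, such that
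\[
\eig(\bA-L_0\bC)\subset\cD,\qquad(\bA-L_0\bC)V_0=V_0\Delta .
\]
Here $\Delta$ is diagonal and, with $C_0:=R_0\bC V_0$, the pair $(\Delta,C_0)$ is a direct sum of observable single-output pairs of orders $k_1,\dots,k_\rho$.

Brunovsk\'y's theorem \cite{Brun}, in dual form, states that two observable pairs with output matrices of full row rank and the same observability indices differ only by a change of state coordinates, a change of output coordinates, and an output injection. Apply it to $(\Delta,C_0)$ and to $A_c$ with a row basis of $C_c$. We obtain $L_1,R_1$ and an invertible $S$ with
\[
SA_c=(\Delta-L_1C_0)S,\qquad C_c=R_1C_0S .
\]
Then $V=V_0S$, $L=L_0+V_0L_1R_0$, and $R=R_1R_0$ satisfy \eqref{eq:embed}. Since $L-L_0$ maps into $\im V$, the induced map on the quotient is that of $\bA-L_0\bC$. This proves the claim.

\emph{Step 3: the network gain.} Let $U$ be an orthogonal matrix with first column $1_N/\sqrt N$. For $\tau>0$ set
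\[
\cB=(U\otimes I_n)\begin{bmatrix}K_c&-\tau R\\\tau^{-1}VB_c&L\end{bmatrix}(U^\top\otimes I_p).
\]
Write $(U^\top\otimes I_n)e=(\xi,\tau^{-1}w)$ and $(U^\top\otimes I_p)m=(\mu_1,\mu_2)$, with $\xi\in\mathbb R^n$ and $\mu_1\in\mathbb R^p$. Then $\bar e_i=\xi/\sqrt N$ for every $i$, and \eqref{eq:err} becomes
\begin{align*}
\dot\xi&=A\xi+R\bC w+K_c(\mu_1-C\xi)-\tau R\mu_2,\\
\dot w&=(\bA-L\bC)w+VB_c(\mu_1-C\xi)+\tau L\mu_2 .
\end{align*}
The state matrix does not depend on $\tau$. For $\mu_2=0$, the subspace $\{w\in\im V\}$ is invariant under every input $\mu_1$, and the substitution $w=V\phi$ reduces the system on it to \eqref{eq:dyn}. The eigenvalues on the quotient lie in $\cD$ by Step 2. Hence the gain is admissible, and
\[
\xi=F\mu_1+\tau F_2\mu_2,
\]
where $F_2\in\cR$ does not depend on $\tau$. Since $|(\mu_1,\mu_2)|=|m|$, a small $\tau$ gives the result. \qed

\section{Proof of Proposition~\ref{prop:unst}}\label{app:unst}

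Fix $\gamma>\gamma_*$ and put $\Theta=I-\gamma^2C^\top C$. We first show that there is $Y>0$ with
\begin{equation}\label{eq:Y}
A^\top Y+YA+\Theta<0 .
\end{equation}
Suppose not. Separating the convex set $\{A^\top Y+YA+\Theta:Y>0\}$ from the open cone of negative definite matrices gives $Z\ge0$, $Z\ne0$, such that $\tr\big(Z(A^\top Y+YA+\Theta)\big)\ge0$ for all $Y>0$. Scaling $Y$ to zero and to infinity yields
\[
\tr(Z\Theta)\ge0,\qquad S:=AZ+ZA^\top\ge0 .
\]
The function $e^{At}Ze^{A^\top t}$ is nonnegative and has derivative $e^{At}Se^{A^\top t}\ge0$. It therefore has a limit $Z_0\ge0$ as $t\to-\infty$, and
\[
Z=Z_0+\int_{-\infty}^0e^{At}Se^{A^\top t}dt,\qquad AZ_0+Z_0A^\top=0 .
\]
Write $S=\sum_lv_lv_l^\top$. Convergence of the integral forces $v_l\in\mathcal X_+$.

If $Z_0\neq0$, write $Z_0=PP^\top$ with $P$ of full column rank. The equation for $Z_0$ gives $AP=P\Omega$ with $\Omega$ skew-symmetric. Diagonalizing $\Omega$ unitarily, we get $Z_0=\sum_lu_lu_l^*$, where each $u_l$ is an eigenvector of $A$ with an imaginary eigenvalue.

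Applying \eqref{eq:gstar} to every $v_l$ and $u_l$ gives
\[
0<\tr Z\le\gamma_*^2\tr(CZC^\top)<\gamma^2\tr(CZC^\top),
\]
which contradicts $\tr(Z\Theta)\ge0$. Thus \eqref{eq:Y} has a solution.

Let $K=\gamma^2Y^{-1}C^\top$. Along $\dot e=(A-KC)e+Km$,
\[
\tfrac d{dt}(e^\top Ye)+|e|^2-\gamma^2|m|^2=e^\top(A^\top Y+YA+\Theta)e-\gamma^2|m-Ce|^2\le0 .
\]
Hence $A-KC$ is Hurwitz, and $T_K:=(sI-A+KC)^{-1}K$ has $\|T_K\|_\infty\le\gamma$. Subtracting the equations of the observers with gains $K$ and $K_L$ shows that
\[
T_K=T_L+Q_0M,\qquad Q_0:=(sI-A+KC)^{-1}(K-K_L).
\]

The poles of $Q_0$ need not lie in $\cD$, so we approximate it. Let $\alpha=\sigma+1$ and $\zeta=(\alpha-s)/(\alpha+s)$. As a function of $\zeta$, the matrix $(s+\alpha)Q_0(s)$ is real rational with no poles in the closed unit disc. Its Taylor polynomials $P_k$ therefore converge uniformly there. The matrices $Q_k=P_k(\zeta)/(s+\alpha)$ are strictly proper, lie in $\cR$, and satisfy $\|Q_k-Q_0\|_\infty\to0$. Take $\gamma=\gamma_*+\varepsilon/2$ and $Q=Q_k$ with $k$ large. \qed

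\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Put $\kappa=n!$, a multiple of every $q_\lambda$. For functions analytic at $\lambda$, write $X\equiv_\lambda Y$ if $X-Y=O((s-\lambda)^r)$. The \emph{jet} of such a function at $\lambda$ is the list of its Taylor coefficients of orders $0,\dots,r-1$.

\emph{Step 1: a scalar all-pass function.} The set of vectors $(g_\lambda(z))_{\lambda\in\Lambda_0}$ with $z\in\overline{\cD}$, together with $0$, is compact. So is its convex hull. By the minimax theorem, this hull contains a point with all coordinates at least $E/\nu$. Hence there are finitely many $z_l\in\overline{\cD}$ and $t_l\ge0$ with
\[
\sum_lt_l\le1,\qquad\sum_lt_lg_\lambda(z_l)\ge E/\nu\quad\text{for all }\lambda\in\Lambda_0 .
\]
The same holds for the points $\bar z_l$, because $g_\lambda(\bar z)=g_{\bar\lambda}(z)$. For a large integer $h$, define the real rational function
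\[
f(s)=\prod_l\left[\frac{(s-z_l)(s-\bar z_l)}{(s+\bar z_l)(s+z_l)}\right]^{\lfloor t_lh/2\rfloor}\ \prod_{\lambda\in\Lambda\setminus\Lambda_0}\left[\frac{s-\lambda}{s+\bar\lambda}\right]^r .
\]
It has modulus one on the imaginary axis and degree at most $h+rn$.

Let $\lambda\in\Lambda_0$. Then $|f(\lambda)|\le c\,e^{-q_\lambda hE/\nu}$. On a fixed disc about $\lambda$ we have $|f'/f|\le ch$, so $|f(s)|\le c|f(\lambda)|$ for $|s-\lambda|\le1/h$. By Cauchy's estimates,
\begin{equation}\label{eq:jet}
\text{the jet of $f^{\kappa/q_\lambda}$ at $\lambda$ is bounded by }c\,h^{r-1}e^{-\kappa hE/\nu}.
\end{equation}
For $\lambda\in\Lambda\setminus\Lambda_0$ this jet is zero.

Now move every zero of $f$ to the left, and every pole to the right, by the same small amount, which may depend on $h$. By continuity, \eqref{eq:jet} then holds at all $\lambda\in\Lambda$ with $2c$ in place of $c$. We keep the name $f$. Its zeros now lie in $\cD$, so $b:=1/f$ belongs to $\cR$, and $|b(\jj\omega)|=1$.

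\emph{Step 2: the zeros of $M$.} For $\lambda\in\Lambda$ put $H=(\lambda I-A+K_LC)^{-1}K_L$. The kernels of $M(\lambda)=I_p-CH$ and of
\[
I_n-HC=(\lambda I-A+K_LC)^{-1}(\lambda I-A)
\]
have the same dimension. Thus $\dim\ker M(\lambda)=q_\lambda$, and in particular $q_\lambda\le p$.

Write the Smith--McMillan form \cite{Kailath} as $M=U_1\diag(\varphi_1,\dots,\varphi_p)U_2$. Here $U_1,U_2$ are real polynomial matrices with polynomial inverses, and we order the entries so that the numerator of $\varphi_{l+1}$ divides that of $\varphi_l$. At $\lambda\in\Lambda$ all the $\varphi_l$ are analytic, and exactly the first $q_\lambda$ of them vanish. With $\Pi_\lambda=\diag(I_{q_\lambda},0)$, it follows that
\begin{equation}\label{eq:smith}
(I-\Pi_\lambda)U_2M^{-1}\ \text{ is analytic at }\lambda .
\end{equation}

\emph{Step 3: the filter.} By Hermite interpolation, any conjugate-symmetric family of jets at the points of $\Lambda$ is realized by a strictly proper matrix in $\cR$ with denominator $(s+\sigma+1)^{r\operatorname{card}(\Lambda)}$. Its McMillan degree is bounded by a constant. It depends linearly on the jets, so its $H_\infty$ norm is at most a constant times their size.

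Let $S_\lambda$ be the $p\times p$ permutation matrix that shifts the first $q_\lambda$ coordinates cyclically and fixes the others. Choose interpolants $J,Y,X$ such that, for all $\lambda\in\Lambda$,
\[
J\equiv_\lambda S_\lambda,\qquad Y\equiv_\lambda U_2,\qquad X\equiv_\lambda f^{\kappa/q_\lambda}\,T_LU_2^{-1}\Pi_\lambda .
\]
Only $X$ depends on $h$. With $B=\diag(b,1,\dots,1)$, define
\[
F=X(BJ)^\kappa Y,\qquad Q=(F-T_L)M^{-1},
\]
so that $F=T_L+QM$. Since $\|B\|_\infty=1$, \eqref{eq:jet} gives
\begin{equation}\label{eq:Fnorm}
\|F\|_\infty\le c\,h^{r-1}e^{-\kappa hE/\nu}.
\end{equation}

The role of $J$ is to share the $\kappa$ copies of $b$ equally among the $q_\lambda$ directions that need them at $\lambda$. Indeed, $(BS_\lambda)^{q_\lambda}=\diag(bI_{q_\lambda},I)$, and so
\[
(BJ)^\kappa\equiv_\lambda\diag(b^{\kappa/q_\lambda}I_{q_\lambda},I),\qquad
F-T_L\equiv_\lambda-T_LU_2^{-1}(I-\Pi_\lambda)U_2 .
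\]
The pole of $M^{-1}=I+C(sI-A)^{-1}K_L$ at $\lambda$ has order at most $r$. Together with \eqref{eq:smith}, this shows that $Q$ is analytic at every $\lambda\in\Lambda$. All other poles of $F$, $T_L$, and $M^{-1}$ lie in $\cD$. Hence $Q\in\cR$, and $Q$ is strictly proper.

Finally, subadditivity gives $\deg Q\le\kappa h+c_0$ with $c_0$ independent of $h$. For large $k$, take $h=\lfloor(k-c_0)/\kappa\rfloor$ in \eqref{eq:Fnorm}. For the finitely many remaining $k$, take $Q=0$ and increase $c$. \qed

\end{document}
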